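\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bfO}{\mathbf{O}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\Ex}{\mathsf{Excess}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Flin}{\calF_{\mathsf{lin}}}
\newcommand{\aipw}{\hat{\tau}_n^{\mathsf{AIPW}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

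\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Off-policy estimation with adaptively collected data:\\ the exact price of learning the outcome model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a policy value can be estimated from the log of an adaptive experiment. Lee and Ma bounded the mean-squared error of the augmented inverse propensity weighting (\textsf{AIPW}) estimator by an oracle variance $v_*^2/n$, an approximation error, and $n^{-2}$ times the regret of an online regression algorithm. We determine the smallest quantity that can replace this regret, over all estimators. Suppose that the target policy is deterministic, the importance weights are at most $B$, the noise variance is at most $\sigma^2$, and the reward function lies in a ball of a linear or reproducing kernel Hilbert space containing the constants. The answer is then $(1+o(1))B(B-1)\sigma^2\sfC_n$, where $\sfC_n$ is the water-filling capacity of the feature spectrum. No eigenvalue decay condition is needed. The upper bound follows from a new finite-sample oracle inequality, valid for general linear functionals. The lower bound uses an urn-type behavior policy that ignores the outcomes and stays arbitrarily close to a stationary policy. In dimension $r$, the optimal second-order term is $(1+o(1))B(B-1)\sigma^2 r\log n/n^2$, whereas it is $O(r/n^2)$ for i.i.d.\ data.
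\end{abstract}

\section{Introduction}
\label{sec:intro}

Policy values and average treatment effects are linear functionals of a reward function, and they must often be estimated from data logged by an adaptive algorithm. The standard tool is the augmented inverse propensity weighting (\textsf{AIPW}) estimator \cite{robins1994,dudik2011,hadad2021}, which uses a fitted reward function as a control variate. Lee and Ma \cite{leema2024} showed that fitting this function by online regression over a class $\calF$ yields the mean-squared error (\textsf{MSE}) bound
\begin{equation}
\label{eq:leema}
\bbE\big[(\aipw-\tau)^2\big]\le\frac{v_*^2}{n}+\frac1n\inf_{\mu\in\calF}\|\mu-\mu^*\|_{(n)}^2+\frac{\bbE[\mathsf{Regret}]}{n^2}
\end{equation}
(their Theorem 3.2). Here $v_*^2/n$ is the variance obtained with the true reward function $\mu^*$ as the control variate. Their lower bound (Theorem 4.1) is a small constant multiple of $v_*^2/n$, so it does not reach the last term. This leaves two questions.
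\begin{itemize}
\item \textbf{Is the regret necessary?} With i.i.d.\ data, cross-fitting pays only for the error of a regression fitted on a constant fraction of the sample \cite{mou2022}. The regret also charges for the poor fits of the early rounds. An analyst who holds the whole log might hope to avoid that charge.
\item \textbf{What is the best possible remainder?} An answer requires a lower bound with constant one in front of $v_*^2/n$, together with matching upper and lower bounds at the next order.
\end{itemize}
We answer both questions for linear and kernel outcome models. For a deterministic target policy, the best guarantee that holds uniformly over adaptive behavior policies is
\begin{equation}
\label{eq:informal}
\mathsf{MSE}\le\frac{v_*^2}{n}+(1+o(1))\,\frac{B(B-1)\sigma^2\,\sfC_n}{n^2},
\end{equation}
where $\sfC_n$ is the capacity defined in Section \ref{sec:problem}. Theorem \ref{thm:exact} is the precise statement.

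\subsection{Main contributions}

\begin{itemize}
\item First, we prove an oracle inequality in which the regret is replaced by the capacity of the empirical feature spectrum (Theorem \ref{thm:upper}). It applies to general linear functionals and needs only a variance bound on the noise. For general classes, we give a companion inequality in terms of classical, rather than sequential, covering numbers (Theorem \ref{thm:entropy}).
\item Second, we prove a finite-sample lower bound on $n^2\,\mathsf{MSE}-nv_*^2$ (Theorem \ref{thm:lower}). It holds for all estimators, including biased ones that know the behavior policy completely. Its main term is a log-determinant, the form taken by the regret of online ridge regression. The behavior policy behind this bound is the main new construction of the paper.
\item Third, we show that the bounds match, constants included, for every bounded feature map with an intercept and every deterministic target policy (Theorem \ref{thm:exact}). For finite-dimensional models and for kernels with exponentially decaying spectrum, the optimal remainder exceeds its i.i.d.\ counterpart by a factor of order at least $\log n$.
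\end{itemize}

\subsection{Related works}

\paragraph{Off-policy estimation with i.i.d.\ data}
Mou, Wainwright and Bartlett \cite{mou2022} prove finite-sample oracle inequalities and local minimax bounds up to constants. They name second-order lower bounds with an exact first-order term, and the extension to adaptive data, as directions for future work. Exact second-order constants are known in other semi-parametric problems, such as shift estimation \cite{dalalyan2006}, where they are of Pinsker's type \cite{pinsker1980}.

\paragraph{Efficiency with adaptively collected data}
The closest work is \cite{leema2024}, whose model and benchmark $v_*^2$ we adopt. Its explicit regret bounds are of order $\sqrt n$ for tabular and linear models. Its appendix imports from \cite{rakhlin2014} bounds in terms of sequential entropy, including the order $r\log n$ for $r$-dimensional classes. That order is therefore not new as an upper bound. Our contribution there is its necessity for off-policy estimation and its constant.

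Li and Simchi-Levi \cite{li2026} give a first-order bound for locally unbiased estimators in terms of the average propensity. They also find second-order rates, up to logarithmic factors, for unbiased estimation with an optimized design. That work and the literature on Neyman regret \cite{neopane2024} let the statistician choose the design and compare with the best design. Here the design is given, the comparison is with its own oracle variance, and the logarithmic factors are part of the question.

\paragraph{Online regression and other tools}
Our learner is a variant of online ridge regression, and its analysis starts from the usual potential identity \cite{vovk2001,azoury2001}. Showing the learner all contexts in advance is the idea of transductive online learning \cite{bendavid1997,kakade2005}. Water-filling is due to Shannon \cite{shannon1949}, and Mourtada \cite{mourtada2023} characterizes regret and redundancy over ellipsoids up to constants. Our lower bound uses the van Trees method \cite{gill1995} and a truncated Gaussian prior in the spirit of \cite{pinsker1980}. The behavior policy generalizes the P\'olya urn \cite{blackwell1973} by running an online algorithm on the quadratic loss used to learn Riesz representers \cite{chernozhukov2022}. It is related to the fact that least squares is doubly robust when the inverse propensity is linear in the features \cite{robins2007}.

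\section{Problem formulation}
\label{sec:problem}

We use the contextual bandit model of \cite{leema2024}, with context space $\bbX$ and action space $\bbA$. The latter carries a $\sigma$-finite measure $\lambda_{\bbA}$. A \emph{problem instance} $\calI=(\Xi,\Gamma)$ and a \emph{behavior policy} $\Pi=(\pi_i:i\in[n])$ generate data as follows. Write $\bfO_i=(X_j,A_j,Y_j)_{j\le i}$. In round $i$,
\begin{enumerate}[label=(\roman*)]
\item the context $X_i\sim\Xi$ is drawn independently of $\bfO_{i-1}$;
\item the action $A_i$ is drawn from the density $\pi_i(a):=\pi_i(X_i,\bfO_{i-1};a)$;
\item the outcome $Y_i\sim\Gamma(\cdot\mid X_i,A_i)$ is drawn, with mean $\mu^*(X_i,A_i)$ and variance $\sigma_{\calI}^2(X_i,A_i)$.
\end{enumerate}
The statistician sees $\bfO_n$ and the densities $\pi_i(\cdot)$. For a known evaluation function $g$, put $\bar f(x):=\int g(x,a)f(x,a)\dd\lambda_{\bbA}(a)$. The target is $\tau(\calI):=\bbE_{\Xi}[\bar\mu^*(X)]$. With $w_i(a):=g(X_i,a)/\pi_i(a)$, $0/0:=0$ and $w_i:=w_i(A_i)$, define
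\[
\|f\|_{(n)}^2:=\frac1n\sum_{i=1}^n\bbE\big[w_i^2f^2(X_i,A_i)\big],\qquad
v_*^2:=\Var_{\Xi}[\bar\mu^*(X)]+\|\sigma_{\calI}\|_{(n)}^2 .
\]
We consider only instances with $v_*^2<\infty$. Our object of study is the rescaled \emph{excess risk}
\begin{equation}
\label{eq:excess}
\Ex(\hat\tau;\calI,\Pi):=n^2\,\bbE\big[\{\hat\tau-\tau(\calI)\}^2\big]-n\,v_*^2 ,
\end{equation}
with both terms evaluated at $(\calI,\Pi)$. When $\mu^*\in\calF$, the bound \eqref{eq:leema} reads $\Ex\le\bbE[\mathsf{Regret}]$.

\begin{assumption}[Overlap and noise]
\label{as:overlap}
There are known constants $B>1$ and $\sigma>0$ such that $|g(x,a)|\le B\pi_i(x,\mathbf o_{i-1};a)$ and $\sigma_{\calI}^2(x,a)\le\sigma^2$ for all arguments.
\end{assumption}

We call $g$ a \emph{deterministic policy} if $\lambda_{\bbA}$ is the counting measure and each $g(x,\cdot)$ is the indicator of one action. Set $\chi:=1-1/B$ in that case, and $\chi:=1$ otherwise.

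Let $\phi$ map $\bbX\times\bbA$ into the unit ball of a separable Hilbert space, fix $R>0$, and let
\[
\Flin:=\{\langle\theta,\phi\rangle:\|\theta\|\le R\}.
\]
This covers tabular models, linear models, and balls in reproducing kernel Hilbert spaces with a bounded kernel. Define
\[
\Sigma(x):=\frac1B\int|g(x,a)|\,\phi(x,a)\otimes\phi(x,a)\dd\lambda_{\bbA}(a),\qquad
\hat T:=\sum_{i=1}^n\Sigma(X_i),\qquad T_n(\Xi):=n\,\bbE_{\Xi}[\Sigma(X)].
\]
Assumption \ref{as:overlap} gives $\tr\Sigma(x)\le1$. The \emph{capacity} of a positive semi-definite trace-class operator $T$ with eigenvalues $t_1\ge t_2\ge\cdots$ is
\begin{equation}
\label{eq:capacity}
\sfC(T):=\max\Big\{\sum_k\log(1+p_kt_k):\ p_k\ge0,\ \sum_kp_k\le R^2/\sigma^2\Big\},\qquad \sfC_n(\Xi):=\sfC(T_n(\Xi)).
\end{equation}
The \emph{water level} $\nu(T)$ is the solution of $\sum_k(\nu-1/t_k)_+=R^2/\sigma^2$, with $\nu(0):=\infty$. We also put $\sfD(T):=R^2/\{\sigma^2\nu(T)\}$.

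Finally, let $\calG_i$ be the $\sigma$-field generated by $\bfO_i$ and \emph{all} contexts $X_1,\dots,X_n$. We write $\bbE_i$ and $\Var_i$ for the mean and variance given $\calG_{i-1}$.

\section{Transductive \textsf{AIPW} estimators and their non-asymptotic guarantees}
\label{sec:upper}

\subsection{Which data may the learner use?}

Given estimates $\hat\mu_1,\dots,\hat\mu_n$ of $\mu^*$, the \textsf{AIPW} estimator is
\begin{equation}
\label{eq:aipw}
\aipw:=\frac1n\sum_{i=1}^n\Big[w_i\{Y_i-\hat\mu_i(X_i,A_i)\}+\int g(X_i,a)\hat\mu_i(X_i,a)\dd\lambda_{\bbA}(a)\Big].
\end{equation}
In \cite{leema2024}, $\hat\mu_i$ is a function of $\bfO_{i-1}$. The behavior policy does not see future contexts, so the learner can use them without introducing bias. The variance computation behind \cite[Theorem 3.1]{leema2024} extends as follows.

\begin{prop}
\label{prop:variance}
Let Assumption \ref{as:overlap} hold, let each $\hat\mu_i$ be $\calG_{i-1}$-measurable, and put $\Delta_i(a):=\mu^*(X_i,a)-\hat\mu_i(X_i,a)$. If the right-hand side below is finite, then $\aipw$ is unbiased and
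\[
\Ex(\aipw;\calI,\Pi)=\sum_{i=1}^n\bbE\big[\Var_i[w_i\Delta_i(A_i)]\big]\le\chi\sum_{i=1}^n\bbE\big[w_i^2\Delta_i^2(A_i)\big].
\]
\end{prop}

The proofs for this section are in Appendix \ref{app:upper}.

\subsection{Online ridge regression with water-filling}

Algorithm \ref{alg:ridge} uses the contexts to choose a regularizer, and then makes one pass over the actions and outcomes. It does not need to know $\Xi$.

\begin{algorithm}[ht]
\caption{Online ridge regression with a water-filling regularizer.}
\label{alg:ridge}
\begin{algorithmic}[1]
\Require the data, the feature map $\phi$, the constants $(B,\sigma,R)$, and a cap $\kappa\in(0,1/2)$.
\State Compute the eigenpairs $(\hat t_k,e_k)$ of $\hat T$. Set $\hat\nu:=\min\{\nu(\hat T),\kappa\}$ and $p_k:=(\hat\nu-1/\hat t_k)_+$.
\State Let $\psi$ be the finite vector of features $\sqrt{p_k}\,\langle e_k,\phi\rangle$ with $p_k>0$. Set $\beta_0:=0$ and $H_0:=I$.
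\For{$i=1,\dots,n$}
\State Set $\hat\mu_i:=\beta_{i-1}^\top\psi$ and $\omega_i(a):=w_i^2(a)/B^2$.
\State $H_i:=H_{i-1}+\int\psi(X_i,a)\psi(X_i,a)^\top\omega_i(a)\pi_i(a)\dd\lambda_{\bbA}(a)$.
\State $\beta_i:=\beta_{i-1}+\omega_i(A_i)\{Y_i-\hat\mu_i(X_i,A_i)\}H_i^{-1}\psi(X_i,A_i)$.
\EndFor
\State \Return $\hat\mu_1,\dots,\hat\mu_n$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees of Algorithm \ref{alg:ridge}}

\begin{thm}[Oracle inequality with a capacity remainder]
\label{thm:upper}
Under Assumption \ref{as:overlap}, the estimator \eqref{eq:aipw} built from Algorithm \ref{alg:ridge} satisfies, for every $\eta>0$,
\begin{equation}
\label{eq:upper}
\Ex(\aipw;\calI,\Pi)\le\frac{\chi}{1-2\kappa}\left\{\Big(1+\frac1\eta\Big)n\inf_{\mu\in\Flin}\|\mu-\mu^*\|_{(n)}^2+(1+2\eta)B^2\Big(\sigma^2\,\bbE[\sfC(\hat T)]+\frac{R^2}{\kappa}\Big)\right\}.
\end{equation}
\end{thm}

The algorithm does not depend on $\eta$. When the approximation error vanishes we may let $\eta\downarrow0$, and a slowly vanishing $\kappa$ leaves the leading term $\chi B^2\sigma^2\bbE[\sfC(\hat T)]$. For a deterministic policy, the choice $\kappa=1/(4B)$, $\eta=2B$ makes the coefficient of $n\inf_\mu\|\mu-\mu^*\|_{(n)}^2$ at most one, as in \eqref{eq:leema}.

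If only the realized propensities $\pi_i(A_i)$ are logged, one can take $\omega_i(a):=|w_i(a)|/B$ instead. Then $H_i$ does not involve $\pi_i$. The proof covers this choice and gives \eqref{eq:upper} with $\|f\|_{(n)}^2$ replaced by $B\,\bbE\int|g|f^2\dd\lambda_{\bbA}$. In particular, the bound for well-specified models is unchanged.

\subsection{Consequences for particular outcome models}
\label{subsec:examples}

Lemmas \ref{lem:capacity} and \ref{lem:empirical} imply $\bbE[\sfC(\hat T)]\le(1+o(1))\sfC_n(\Xi)$; see Appendix \ref{app:exact}. We therefore evaluate $\sfC_n(\Xi)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bbE\int|g|\,\phi\otimes\phi\dd\lambda_{\bbA}$.

\subsubsection{Tabular and linear models}

If exactly $r<\infty$ of the $\lambda_k$ are non-zero, then
\begin{equation}
\label{eq:finite}
\sfC_n(\Xi)=r\log n+O(1).
\end{equation}
In the tabular case, $r$ is the number of pairs $(x,a)$ with $\Xi(\{x\})g(x,a)\ne0$.

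\subsubsection{Kernel models}

One always has $\sfC_n(\Xi)\le(R/\sigma)\sqrt n$, which recovers the order $\sqrt n$ of \cite[Theorem 3.4]{leema2024}. Under eigenvalue decay, with $s>1/2$ and $c>0$,
\begin{equation}
\label{eq:decay}
\sfC_n(\Xi)\sim
\begin{cases}
2s\left(\dfrac{2s+1}{2s}\cdot\dfrac{cnR^2}{B\sigma^2}\right)^{1/(2s+1)}&\text{if }\lambda_k\sim ck^{-2s},\\[3mm]
(\log n)^2/(2c)&\text{if }\log\lambda_k\sim-ck.
\end{cases}
\end{equation}

\subsubsection{General function approximation}

Let $\calF$ be any class and let $\epsilon>0$. Suppose that, as a measurable function of the contexts, one can select $M$ functions bounded by $L$ that form an $\epsilon$-cover of $\calF$ in the seminorm
\[
\|f\|_{\mathsf{emp}}^2:=\frac1{nB}\sum_{i=1}^n\int|g(X_i,a)|f^2(X_i,a)\dd\lambda_{\bbA}(a).
\]
This is the $L^2$ norm of a sub-probability measure, so $M$ is a classical covering number.

\begin{thm}
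\label{thm:entropy}
Let Assumption \ref{as:overlap} hold, let $|\mu^*|\le L$, and let the noise be conditionally $\sigma$-sub-Gaussian. The estimator \eqref{eq:aipw} built from exponential weights over the cover satisfies
\[
\Ex(\aipw;\calI,\Pi)\le n\Big(\inf_{\mu\in\calF}\|\mu-\mu^*\|_{(n)}+B\epsilon\Big)^2+B^2(16L^2+2\sigma^2)\log M.
\]
\end{thm}

If $\log M\lesssim\epsilon^{-p}$ and $\mu^*\in\calF$, the excess risk is $O(n^{p/(p+2)})$ for every $p>0$. The bounds in \cite[Appendix B.6]{leema2024} assume this growth for the sequential entropy, and give $n^{1-1/p}$ when $p>2$. For bounded monotone functions on $[0,1]$, the worst-case online regret is linear in $n$, while Theorem \ref{thm:entropy} gives $O(n^{1/3})$.

\section{Lower bounds: minimax excess risk}
\label{sec:lower}

We now show that no estimator avoids the remainder of Theorem \ref{thm:upper}. We work with the following targets, which include every deterministic policy on a finite set of at least two actions.

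\begin{assumption}[Target policy]
\label{as:target}
The set $\bbA$ is finite and carries the counting measure. For each $x$, $g(x,\cdot)$ is a probability vector with at least one zero entry. We write $\bbS:=\{(x,a):g(x,a)>0\}$.
\end{assumption}

Fix a context distribution $\Xi_0$ and $K>1$. Let $\calN_K(\calF)$ be the set of instances for which $1/K\le\mathrm d\Xi/\mathrm d\Xi_0\le K$, $\sigma_{\calI}\le\sigma$, and $\mu^*$ agrees on $\bbS$ with a member of $\calF$. The approximation error in \eqref{eq:leema} vanishes on this set.

An informal example explains the mechanism. Take one context and two actions, and select the target action by a P\'olya urn. Let $k_i>1$ be the number of balls of the target color before round $i$. The actions are i.i.d.\ given a latent frequency $p$, so the attainable \textsf{MSE} is about $\sigma^2\bbE[1/p]/n$. However, $v_*^2$ is computed from the predictive probabilities $\pi_i=\bbE[p\mid\bfO_{i-1}]$ of the target action, and
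\[
\bbE[1/p\mid\bfO_{i-1}]-\frac1{\pi_i}=\frac{1/\pi_i-1}{k_i-1}\approx\frac{B(B-1)}{i}\qquad\text{when }\pi_i\approx1/B.
\]
These gaps sum to about $B(B-1)\log n$. The behavior policy thus incurs a regret of its own in learning $p$, and this regret reappears in the excess risk.

\subsection{A finite-sample log-determinant lower bound}

The general bound applies to any class that supports a smooth prior.

\begin{assumption}[A smooth prior inside $\calF$]
\label{as:prior}
There are a map $\varphi:\bbX\times\bbA\to\bbR^d$ with $\|\varphi\|\le1$, a number $L_0>0$, and a density $q$ supported in $\{\theta\in\bbR^d:\|\theta\|\le R\}$, with $\sqrt q$ Lipschitz on $\bbR^d$, such that $t+\theta^\top\varphi$ agrees on $\bbS$ with a member of $\calF$ whenever $|t|\le L_0$ and $q(\theta)>0$.
\end{assumption}

Let $\mathsf I(q):=4\int\nabla\sqrt q\,(\nabla\sqrt q)^\top$ be the Fisher information of $q$, and let $T_\varphi:=\frac nB\bbE_{\Xi_0}\sum_a(g\,\varphi\varphi^\top)(X,a)$.

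\begin{thm}
\label{thm:lower}
Let Assumptions \ref{as:target} and \ref{as:prior} hold, and let $n\ge2$ and $1<B_0<B$. Let $\Lambda\succ0$ satisfy
\begin{equation}
\label{eq:Lambda}
\sigma^2\,\mathsf I(q)\preceq\Lambda^{-1},\qquad\Lambda\preceq\kappa_nI,\qquad\text{where }\kappa_n:=\frac{(B-B_0)^2}{1024B^2\log(n|\bbA|)}.
\end{equation}
There is a behavior policy $\Pi$ that does not use the outcomes and satisfies $B_0\le g/\pi_i\le B$ on $\bbS$, such that every estimator $\hat\tau$ obeys
\begin{equation}
\label{eq:lower}
\sup_{\calI\in\calN_K(\calF)}\Ex(\hat\tau;\calI,\Pi)\ge\frac{B_0(B_0-1)\sigma^2}{K}\log\det(I+\Lambda T_\varphi)-\mathsf{err},
\end{equation}
where
\[
\mathsf{err}:=20B^2\sigma^2\Big(1+\frac{\sigma^2}{L_0^2}\Big)+2KR^2+\frac{160R^2\min\{d,2\log n\}}{(\log K)^2}.
\]
The supremum may be restricted to instances whose outcomes are Gaussian with variance $\sigma^2$ on $\bbS$ and zero elsewhere.
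\end{thm}

The proof is in Appendices \ref{app:design} and \ref{app:lower}. For $B_0$ close to $B$, the policy is within a factor close to one of a stationary Markov policy. It therefore satisfies condition (4.1) of \cite{leema2024} with a constant arbitrarily close to one.

The theorem exhibits a hard policy, whereas \cite[Theorem 4.1]{leema2024} is stated for a given one. This change of quantifier is unavoidable. For time-varying Markov policies, pooling the propensities can improve on $v_*^2/n$ already at first order \cite{kallus2021}, so \eqref{eq:lower} cannot hold for every policy.

\subsection{The exact second-order minimax risk}

Let $\mathfrak P_B$ be the set of all behavior policies satisfying the overlap condition in Assumption \ref{as:overlap}. Define
\begin{equation}
\label{eq:minimax}
\calM_n:=\inf_{\hat\tau}\ \sup_{\Pi\in\mathfrak P_B}\ \sup_{\calI=(\Xi,\Gamma)\in\calN_K(\Flin)}\frac{\Ex(\hat\tau;\calI,\Pi)}{\sigma^2\,\sfC_n(\Xi)}.
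\end{equation}

\begin{thm}[The optimal remainder]
\label{thm:exact}
Let Assumption \ref{as:target} hold, and suppose that $\langle\theta_0,\phi\rangle=1$ on $\bbS$ for some vector $\theta_0$. For fixed $(g,\phi,\Xi_0,B,\sigma,R,K)$,
\[
B(B-1)\le\liminf_{n\to\infty}\calM_n\le\limsup_{n\to\infty}\calM_n\le\chi B^2 .
\]
In particular, for every deterministic target policy,
\[
\lim_{n\to\infty}\calM_n=B(B-1),
\]
and the \textnormal{\textsf{AIPW}} estimator built from Algorithm \ref{alg:ridge} attains this limit. The same conclusions hold when $\inf_{\hat\tau}$ and $\sup_\Pi$ are interchanged in \eqref{eq:minimax}.
\end{thm}

The proof is in Appendix \ref{app:exact}. For randomized targets, the theorem determines the constant only up to the factor $B/(B-1)$.

To isolate the effect of adaptivity, consider i.i.d.\ data with $n$ even. By \cite[Theorem 1]{mou2022}, two-fold cross-fitting has excess risk at most $2n\,\bbE\|\hat\mu-\mu^*\|_{(n)}^2$, where $\hat\mu$ is fitted on an independent sample of size $n/2$. Fit it by ridge regression of $w_iY_i/B$ on $w_i\phi(X_i,A_i)/B$ with penalty $2/n$. Then \cite[Theorem 1]{mourtada2022} bounds this expectation by $(2B^2/n)\{4R^2+2\sigma^2\sum_kt_k/(1+t_k)\}$, where $t_k=n\lambda_k/B$. Hence
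\[
\Ex\le8B^2\Big(2R^2+\sigma^2\sum_k\frac{t_k}{1+t_k}\Big)\qquad\text{for i.i.d.\ data.}
\]
This is $O(r)$ in dimension $r$ and $O(\log n)$ under exponential decay. By \eqref{eq:finite} and \eqref{eq:decay}, the optimal values for adaptive data have orders $r\log n$ and $(\log n)^2$. The cumulative nature of the remainder in \eqref{eq:leema} is thus a property of the estimation problem itself.

Theorem \ref{thm:lower} also shows that the rate in Theorem \ref{thm:entropy} cannot be improved for any $p$.

\begin{cor}
\label{cor:holder}
Let $\Xi_0$ be uniform on $[0,1]^m$, $\bbA=\{0,1\}$ and $g(x,a)=a$. Let $\calF$ be the unit ball of $s$-H\"older functions of $x$, with $s>0$. Over policies in $\mathfrak P_B$ and instances in $\calN_K(\calF)$ with $|\mu^*|\le1$ and $\sigma$-sub-Gaussian noise, the minimax excess risk is of order $n^{m/(2s+m)}$.
\end{cor}

\begin{thebibliography}{99}
\small
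\bibitem{azoury2001} K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.
\bibitem{bendavid1997} S.~Ben-David, E.~Kushilevitz, and Y.~Mansour. Online learning versus offline learning. \emph{Machine Learning}, 29, 1997.
\bibitem{blackwell1973} D.~Blackwell and J.~B. MacQueen. Ferguson distributions via P\'olya urn schemes. \emph{Annals of Statistics}, 1, 1973.
\bibitem{cesa2006} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{chernozhukov2022} V.~Chernozhukov, W.~K. Newey, and R.~Singh. Automatic debiased machine learning of causal and structural effects. \emph{Econometrica}, 90, 2022.
\bibitem{dalalyan2006} A.~S. Dalalyan, G.~K. Golubev, and A.~B. Tsybakov. Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Annals of Statistics}, 34, 2006.
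\bibitem{dudik2011} M.~Dud\'ik, J.~Langford, and L.~Li. Doubly robust policy evaluation and learning. In \emph{ICML}, 2011.
\bibitem{gill1995} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{hadad2021} V.~Hadad, D.~A. Hirshberg, R.~Zhan, S.~Wager, and S.~Athey. Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS}, 118, 2021.
\bibitem{kakade2005} S.~Kakade and A.~T. Kalai. From batch to transductive online learning. In \emph{NIPS}, 2005.
\bibitem{kallus2021} N.~Kallus, Y.~Saito, and M.~Uehara. Optimal off-policy evaluation from multiple logging policies. In \emph{ICML}, 2021.
\bibitem{leema2024} J.~Lee and C.~Ma. Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786, 2024.
\bibitem{li2026} J.~Li and D.~Simchi-Levi. Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190, 2026.
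\bibitem{mou2022} W.~Mou, M.~J. Wainwright, and P.~L. Bartlett. Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075, 2022.
\bibitem{mourtada2023} J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
\bibitem{mourtada2022} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
\bibitem{neopane2024} O.~Neopane, A.~Ramdas, and A.~Singh. Logarithmic Neyman regret for adaptive estimation of the average treatment effect. arXiv:2411.14341, 2024.
\bibitem{pinsker1980} M.~S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16, 1980.
\bibitem{rakhlin2014} A.~Rakhlin and K.~Sridharan. Online non-parametric regression. In \emph{COLT}, 2014.
\bibitem{robins1994} J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{JASA}, 89, 1994.
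\bibitem{robins2007} J.~Robins, M.~Sued, Q.~Lei-Gomez, and A.~Rotnitzky. Comment: performance of double-robust estimators when ``inverse probability'' weights are highly variable. \emph{Statistical Science}, 22, 2007.
\bibitem{shannon1949} C.~E. Shannon. Communication in the presence of noise. \emph{Proceedings of the IRE}, 37, 1949.
\bibitem{tropp2012} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem{vovk2001} V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.
\end{thebibliography}

\appendix

\section{Some elementary inequalities and their proofs}

The function $\log(1+y)-y+y^2$ vanishes at $0$ and has derivative $y(1+2y)/(1+y)$. Hence
\begin{equation}
\label{eq:elementary}
e^{y-y^2}\le1+y\qquad\text{for }y\ge-1/2.
\end{equation}

\begin{lemma}
\label{lem:capacity}
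Let $T\ne0$ have eigenvalues $t_k$, rank $r\le\infty$ and water level $\nu$.
\begin{enumerate}[label=(\roman*)]
\item The maximum in \eqref{eq:capacity} is attained at $p_k=(\nu-1/t_k)_+$. Moreover,
\[
\sfC(T)=\sum_k\log_+(\nu t_k),\qquad\sfD(T)=\sum_k\Big(1-\frac1{\nu t_k}\Big)_+\le\min\{\sfC(T),r\}.
\]
\item If $0\preceq T'\preceq\rho T+uI$ with $\rho\ge1$ and $u\ge0$, then $\sfC(T')\le\rho\,\sfC(T)+uR^2/\sigma^2$.
\item For every integer $1\le j\le r$, we have $j\log\{1+R^2t_j/(j\sigma^2)\}\le\sfC(T)\le(R/\sigma)\sqrt{\tr T}$. Also $\sfC(T)\le r\log(1+R^2t_1/\sigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At the stated point, the partial derivatives $t_k/(1+p_kt_k)$ are at most $1/\nu$, with equality when $p_k>0$. Concavity gives optimality. The formula for $\sfD$ is the equation defining $\nu$, divided by $\nu$. The last inequality follows from $1-1/x\le\min\{\log x,1\}$.

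(ii) The min-max principle gives $t_k'\le\rho t_k+u$, and $\log(1+\rho pt+pu)\le\rho\log(1+pt)+pu$.

(iii) For the lower bound, split the budget equally over $j$ coordinates. The upper bounds follow from $\log(1+x)\le\sqrt x$ with the Cauchy--Schwarz inequality, and from $p_k\le R^2/\sigma^2$.
\end{proof}

\begin{lemma}
\label{lem:empirical}
For $s\in(0,1]$, we have $\bbE[\sfC(\hat T)]\le(1+s)\sfC_n(\Xi)+R^2\log(2n+2)/(s\sigma^2)$.
\end{lemma}

\begin{proof}
Let $W:=s\hat T-(e^s-1)T_n(\Xi)$, and let $Z$ be the positive part of $\sup_{\|v\|=1}\langle v,Wv\rangle$. First suppose that the dimension is finite. Independent bounded symmetric random matrices $M_i$ satisfy $\bbE\tr\exp(\sum_iM_i)\le\tr\exp(\sum_i\log\bbE e^{M_i})$ \cite[Lemma 3.4]{tropp2012}. Since $0\preceq\Sigma(X)\preceq I$, we have $\log\bbE e^{s\Sigma(X)}\preceq(e^s-1)\bbE\Sigma(X)$. Treating the deterministic part of $W$ as one more summand gives $\bbE\tr e^W\le\tr I$. As $e^x-1-x\ge0$,
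\[
\bbE[e^Z-1-Z]\le\bbE\tr(e^W-I-W)\le(e^s-1-s)\tr T_n(\Xi)\le n.
\]
Using $Z\le e^Z/2$ and Jensen's inequality, we get $\bbE Z\le\log(2n+2)$. This bound is dimension-free. It extends to the general case by compressing to increasing finite-dimensional subspaces and using monotone convergence. Finally $\hat T\preceq(1+s)T_n(\Xi)+(Z/s)I$, so Lemma \ref{lem:capacity}(ii) applies.
\end{proof}

\section{Proofs and omitted details for Section \ref{sec:upper}}
\label{app:upper}

\subsection{Proof of Proposition \ref{prop:variance}}

Future contexts are independent of $\bfO_i$. Thus, given $\calG_{i-1}$, the pair $(A_i,Y_i)$ is still drawn from $\pi_i$ and $\Gamma$. We have
\[
n(\aipw-\tau)=\sum_i\{\bar\mu^*(X_i)-\tau\}+\sum_i\{w_i\Delta_i(A_i)-\bbE_i[w_i\Delta_i(A_i)]\}+\sum_iw_i\{Y_i-\mu^*(X_i,A_i)\}.
\]
Reveal the variables in the order $X_1,\dots,X_n,A_1,Y_1,\dots,A_n,Y_n$. The $3n$ summands are then martingale differences, so they are centered and orthogonal. The first and third sums contribute $nv_*^2$ to the second moment, which proves the identity. The inequality is immediate when $\chi=1$. For a deterministic policy that selects $a_i^*$ at $X_i$, the conditional variance equals $\{1-\pi_i(a_i^*)\}\bbE_i[w_i^2\Delta_i^2(A_i)]$, and $\pi_i(a_i^*)\ge1/B$. \qed

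\subsection{Proof of Theorem \ref{thm:upper}}

Define measures on $\{X_i\}\times\bbA$ by $m_i(\mathrm da):=\omega_i(a)\pi_i(a)\lambda_{\bbA}(\mathrm da)$ and $m_i^+(\mathrm da):=|g(X_i,a)|\lambda_{\bbA}(\mathrm da)/B$. Both choices of $\omega_i$ satisfy $w_i^2(a)/B^2\le\omega_i(a)\le|w_i(a)|/B\le1$. Hence $m_i\le m_i^+$, and both measures have mass at most one. Also $\|\psi\|^2\le\kappa$. Put $\Sigma_i:=H_i-H_{i-1}=\int\psi\psi^\top\dd m_i$, which is $\calG_{i-1}$-measurable.

Fix $f=\langle\theta,\phi\rangle\in\Flin$ with finite approximation error; if there is none, there is nothing to prove. Until the last step, all expectations are conditional on the contexts. Set
\[
\mathcal L:=\sum_i\bbE\int\Delta_i^2\dd m_i,\qquad\mathcal A:=\sum_i\bbE\int(\mu^*-f)^2\dd m_i .
\]

\paragraph{Step 1: the potential.}
Let $G_i:=\omega_i(A_i)\{Y_i-\hat\mu_i(X_i,A_i)\}\psi(X_i,A_i)$ and $\zeta_i:=G_i-\bbE_iG_i$. Then $\bbE_iG_i=\int\Delta_i\psi\dd m_i$, and
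\begin{equation}
\label{eq:moments}
\|\bbE_iG_i\|^2\le\kappa\int\Delta_i^2\dd m_i,\qquad
\bbE_i[\zeta_i\zeta_i^\top]\preceq\sigma^2\Sigma_i+\int\Delta_i^2\,\psi\psi^\top\dd m_i .
\end{equation}
By induction, these bounds and $\mathcal A<\infty$ show that all second moments below are finite. Define
\[
J_i(\beta):=\|\beta\|^2+\sum_{j\le i}\Big\{\int(\mu^*-\beta^\top\psi)^2\dd m_j-2\beta^\top\zeta_j\Big\}.
\]
If $\beta_{i-1}$ minimizes $J_{i-1}$, then
\[
J_i(\beta_{i-1}+v)=J_{i-1}(\beta_{i-1})+\int\Delta_i^2\dd m_i-2\beta_{i-1}^\top\zeta_i-2v^\top G_i+v^\top H_iv .
\]
So $\beta_i=\beta_{i-1}+H_i^{-1}G_i$ minimizes $J_i$, and by induction this holds for all $i$. Take $v=H_i^{-1}G_i$, sum over $i$, and take expectations. Using $H_i\succeq I$ and \eqref{eq:moments}, we obtain
\begin{equation}
\label{eq:step1}
(1-\kappa)\mathcal L\le\bbE[\min J_n]+\sum_i\bbE[\zeta_i^\top H_i^{-1}\zeta_i].
\end{equation}

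\paragraph{Step 2: the final value of the potential.}
Let $\rho:=1+\eta$, $x_k:=p_k\hat t_k=(\hat\nu\hat t_k-1)_+$, and
\[
J^+(\beta):=\|\beta\|^2+\rho\sum_i\int(f-\beta^\top\psi)^2\dd m_i^+ .
\]
This quadratic depends only on the contexts. Its quadratic part has matrix $H^+:=I+\rho\diag(x_k)\succeq H_n$. Minimizing coordinatewise in the eigenbasis of $\hat T$ gives
\[
\min J^+=\sum_k\frac{\rho\,\hat t_k\langle\theta,e_k\rangle^2}{1+\rho x_k}\le\frac{\rho R^2}{\hat\nu},
\]
because $\hat t_k/(1+x_k)\le1/\hat\nu$ for every $k$. Let $\zeta:=\sum_i\zeta_i$. The inequality $(u+v)^2\le(1+1/\eta)u^2+\rho v^2$ gives
\[
J_n(\beta)\le(1+1/\eta)\sum_i\int(\mu^*-f)^2\dd m_i+J^+(\beta)-2\beta^\top\zeta .
\]
The minimum of the last two terms is $\min J^+-2\zeta^\top\beta^+-\zeta^\top(H^+)^{-1}\zeta$, where $\beta^+$ minimizes $J^+$. Since the $\zeta_i$ are martingale differences,
\begin{equation}
\label{eq:step2}
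\bbE[\min J_n]\le(1+1/\eta)\mathcal A+\frac{\rho R^2}{\hat\nu}-\sum_i\bbE[\zeta_i^\top(H^+)^{-1}\zeta_i].
\end{equation}
The negative term is needed for the sharp constant.

\paragraph{Step 3: the noise terms.}
The matrix $H_i^{-1}-(H^+)^{-1}$ is $\calG_{i-1}$-measurable and lies between $0$ and $I$. By \eqref{eq:moments},
\[
\sum_i\bbE\big[\zeta_i^\top\{H_i^{-1}-(H^+)^{-1}\}\zeta_i\big]\le\kappa\mathcal L+\sigma^2\,\bbE\sum_i\tr\big[\Sigma_i\{H_i^{-1}-(H^+)^{-1}\}\big].
\]
Concavity of $\log\det$ gives
\[
\tr(\Sigma_iH_i^{-1})\le\log\det H_i-\log\det H_{i-1},\qquad
\log\det H_n\le\log\det H^++\tr\{(H^+)^{-1}(H_n-H^+)\}.
\]
Since $\sum_i\Sigma_i=H_n-I$, the sum of traces is at most
\[
\log\det H^+-\tr\{I-(H^+)^{-1}\}=\sum_kh(\rho x_k),\qquad h(x):=\log(1+x)-\frac{x}{1+x}.
\]
Together with \eqref{eq:step1} and \eqref{eq:step2}, this yields
\begin{equation}
\label{eq:step3}
(1-2\kappa)\mathcal L\le(1+1/\eta)\mathcal A+\frac{\rho R^2}{\hat\nu}+\sigma^2\sum_kh(\rho x_k).
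\end{equation}

\paragraph{Step 4: water-filling.}
Concavity of the logarithm gives $h(\rho x)\le h(x)+\eta x/(1+x)$. Also $\sum_kx_k/(1+x_k)=\sum_kp_k/\hat\nu\le R^2/(\sigma^2\hat\nu)$. So the last two terms of \eqref{eq:step3} are at most $(1+2\eta)\{R^2/\hat\nu+\sigma^2\sum_kh(x_k)\}$. The function $h$ is increasing and $\hat\nu=\min\{\nu(\hat T),\kappa\}$. Lemma \ref{lem:capacity}(i) therefore gives
\[
\sum_kh(x_k)\le\sfC(\hat T)-\sfD(\hat T),\qquad\frac{R^2}{\hat\nu}\le\sigma^2\sfD(\hat T)+\frac{R^2}{\kappa}.
\]
Thus $(1-2\kappa)\mathcal L\le(1+1/\eta)\mathcal A+(1+2\eta)\{\sigma^2\sfC(\hat T)+R^2/\kappa\}$.

Now average over the contexts. Proposition \ref{prop:variance} bounds the excess risk by $\chi B^2\bbE\mathcal L$. The quantity $B^2\bbE\mathcal A$ equals $n\|f-\mu^*\|_{(n)}^2$ for $\omega_i=w_i^2/B^2$, and $nB\,\bbE\int|g|(f-\mu^*)^2\dd\lambda_{\bbA}$ for $\omega_i=|w_i|/B$. Taking the infimum over $f$ finishes the proof. \qed

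\subsection{Proof of \eqref{eq:finite} and \eqref{eq:decay}}

Here $t_k=n\lambda_k/B$. Lemma \ref{lem:capacity}(iii) gives \eqref{eq:finite}. It also shows that $\sfC_n\to\infty$ in the two cases of \eqref{eq:decay}, so $n\nu\to\infty$ there.

Under polynomial decay, put $u:=(cn\nu/B)^{1/(2s)}$. The sums in Lemma \ref{lem:capacity}(i) are asymptotic to Riemann integrals:
\[
\sfC_n\sim u\int_0^1\log(x^{-2s})\dd x=2su,\qquad\sfD\sim u\int_0^1(1-x^{2s})\dd x=\frac{2su}{2s+1}.
\]
Solving $\nu\sfD=R^2/\sigma^2$ for $u$ gives the claim.

Under exponential decay, $\nu\le R^2/\sigma^2+1/t_1$ gives $\sfC_n=O(\log^2n)$. Then $\nu\ge R^2/(\sigma^2\sfC_n)$ shows that $\log\nu=o(\log n)$. Hence $\sfC_n\sim\sum_k(\log n-ck)_+\sim(\log n)^2/(2c)$. \qed

\subsection{Proof of Theorem \ref{thm:entropy}}

We adapt the standard analysis of exponential weights \cite[Chapter 3]{cesa2006}. Let $f_1,\dots,f_M$ be the cover, $l_i(f):=w_i^2\{Y_i-f(X_i,A_i)\}^2$, and $z:=1/\{B^2(16L^2+2\sigma^2)\}$. Starting from uniform weights $p_1$, set
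\[
\hat\mu_i:=\sum_kp_i(k)f_k,\qquad p_{i+1}(k):=p_i(k)\,e^{z\{l_i(\hat\mu_i)-l_i(f_k)\}}/Z_i,
\]
where $Z_i$ normalizes. Put $D_k:=(f_k-\hat\mu_i)(X_i,A_i)$ and $y_k:=2zw_i^2D_k\Delta_i(A_i)$. Then $|y_k|\le1/2$, $\sum_kp_i(k)y_k=0$ and $y_k^2\le16L^2z^2w_i^4D_k^2$. Sub-Gaussianity, the choice of $z$, and \eqref{eq:elementary} give
\[
\bbE\big[e^{z\{l_i(\hat\mu_i)-l_i(f_k)\}}\mid\calG_{i-1},A_i\big]\le e^{y_k-zw_i^2D_k^2+2\sigma^2z^2w_i^4D_k^2}\le e^{y_k-y_k^2}\le1+y_k .
\]
Hence $\bbE Z_i\le1$ and $\bbE\log Z_i\le0$.

Fix $\mu\in\calF$ and let $f_J$ be a nearest element of the cover. The index $J$ is $\calG_0$-measurable. From $\log p_{n+1}(J)\le0$ we get $\bbE\sum_i\{l_i(\hat\mu_i)-l_i(f_J)\}\le z^{-1}\log M$. The noise variances cancel, so
\[
\sum_i\bbE[w_i^2\Delta_i^2(A_i)]\le\sum_i\bbE[w_i^2(f_J-\mu^*)^2(X_i,A_i)]+z^{-1}\log M .
\]
Overlap gives $\sum_i\bbE_i[w_i^2(f_J-\mu)^2(X_i,A_i)]\le nB^2\epsilon^2$. Minkowski's inequality and Proposition \ref{prop:variance} complete the proof. \qed

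\section{Proofs for Section \ref{sec:lower}}

\subsection{Construction of the behavior policy}
\label{app:design}

Put $b:=(B+B_0)/2$, $\delta:=(B-B_0)/2$ and $\kappa:=\kappa_n=\delta^2/\{256B^2\log(n|\bbA|)\}$. Note that $4\kappa B\le\delta/2$ and $4\kappa\le1$. In Appendices \ref{app:design} and \ref{app:lower}, $\psi(x,a)\in\bbR^{1+d}$ denotes $(1,\varphi(x,a))$ on $\bbS$ and $0$ elsewhere. Write $\psi_i:=\psi(X_i,A_i)$ and $\bar\psi_i:=\sum_ag(X_i,a)\psi(X_i,a)$. These vectors have squared norm at most $2$, and the first coordinate of $\bar\psi_i$ is $1$.

Let $c_0:=(b,0,\dots,0)$, $P_0:=\diag(\kappa,\Lambda)$ and $P_i^{-1}:=P_{i-1}^{-1}+\psi_i\psi_i^\top$, so that $P_i\preceq\kappa I$. Let $c_i$ be the maximizer of
\[
Q_i(c):=\sum_{j\le i}\big\{2c^\top\bar\psi_j-(c^\top\psi_j)^2\big\}-(c-c_0)^\top P_0^{-1}(c-c_0).
\]
In round $i$, after seeing $X_i$, compute the proposed weights
\begin{equation}
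\label{eq:proposal}
u_i(a):=\frac{\psi(X_i,a)^\top(c_{i-1}+P_{i-1}\bar\psi_i)}{1+\psi(X_i,a)^\top P_{i-1}\psi(X_i,a)} .
\end{equation}
Call round $i$ \emph{regular} if $|u_i(a)-b|\le\delta$ for all $a$ with $g(X_i,a)>0$. Let $N$ be the number of rounds before the first irregular one, with $N=n$ if there is none. On actions with $g(X_i,a)>0$, define
\[
\pi_i(a):=\begin{cases}g(X_i,a)/u_i(a)&\text{if }i\le N,\\ g(X_i,a)/b&\text{if }i>N.\end{cases}
\]
These probabilities sum to at most $1/B_0<1$. Spread the remaining mass uniformly over the other actions. The event $\{i\le N\}$ is determined by $X_1,\dots,X_i$ and $A_1,\dots,A_{i-1}$. Hence this is a valid behavior policy. It ignores the outcomes, and its weights lie in $[B_0,B]$ on $\bbS$.

\begin{lemma}
\label{lem:design}
Under this policy and any instance $(\Xi,\Gamma)$, the following hold with $\Psi:=\bbE_\Xi\sum_a(g\,\psi\psi^\top)(X,a)$.
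\begin{enumerate}[label=(\roman*)]
\item $\bbE[c_N\mid X_1,\dots,X_n]=c_0$, and the first coordinate of $c_N$ has second moment at most $2B^2$.
\item $\bbP(N<n)\le2n^{-3}$.
\item $\bbE[Q_n(c_N)]\ge\sum_{i=1}^n\bbE[w_i^2]+B_0(B_0-1)\log\det(I+nP_0\Psi/B_0)-20B^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u_i:=u_i(A_i)$ and $\xi_i:=\bar\psi_i-u_i\psi_i$. We have
\[
Q_i(c)=Q_{i-1}(c_{i-1})-(c-c_{i-1})^\top P_{i-1}^{-1}(c-c_{i-1})+2c^\top\bar\psi_i-(c^\top\psi_i)^2 .
\]
By \eqref{eq:proposal}, the point $c=c_{i-1}+P_{i-1}\xi_i$ satisfies $c^\top\psi_i=u_i$. It therefore solves the first-order condition. Substituting it gives
\begin{equation}
\label{eq:recursion}
c_i=c_{i-1}+P_{i-1}\xi_i,\qquad Q_i(c_i)-Q_{i-1}(c_{i-1})=u_i^2+2c_{i-1}^\top\xi_i+\xi_i^\top P_{i-1}\xi_i .
\end{equation}
On $\{i\le N\}\in\calG_{i-1}$ we have $u_i=w_i$. Since $\bbE_i[w_i\psi_i]=\bar\psi_i$, it follows that $\bbE_i\xi_i=0$ on this event.

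\medskip\noindent
(i) The process $c_{i\wedge N}$ is a bounded $(\calG_i)$-martingale, which proves the first claim. Let $v$ be $\calG_0$-measurable with $\|v\|^2\le2$, and put $r_i:=v^\top P_{i-1}\psi_i$. Then $|r_i|\le2\kappa$. The Sherman--Morrison formula gives
\[
v^\top(P_{i-1}-P_i)v=\frac{r_i^2}{1+\psi_i^\top P_{i-1}\psi_i}\ge\frac{r_i^2}2 .
\]
Therefore
\begin{equation}
\label{eq:qv}
\sum_{i=1}^nr_i^2\le4\kappa,\qquad v^\top(c_N-c_0)=\sum_{i\le N}\big(\bbE_i[w_ir_i]-w_ir_i\big).
\end{equation}
Take $v$ to be the first coordinate vector. The second moment of $v^\top c_N$ is then at most $b^2+4\kappa B^2\le2B^2$.

\medskip\noindent
(ii) For $v$ as in (i), let $z:=\pm\delta/(16\kappa B^2)$ and $y_i:=-zw_ir_i\mathbf 1\{i\le N\}$. Then $|y_i|\le1/2$, and \eqref{eq:elementary} gives
\[
\bbE_i\,e^{y_i-\bbE_iy_i-y_i^2}\le e^{-\bbE_iy_i}(1+\bbE_iy_i)\le1 .
\]
Multiplying over $i$ and using \eqref{eq:qv}, we get $\bbE\exp\{zv^\top(c_N-c_0)\}\le\exp(4\kappa B^2z^2)$. By Markov's inequality,
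\begin{equation}
\label{eq:tail}
\bbP\big(|v^\top(c_N-c_0)|\ge\delta/2\big)\le2e^{-\delta^2/(64\kappa B^2)}=2(n|\bbA|)^{-4}.
\end{equation}
Suppose that $N=i-1<n$. For some $a$ with $g(X_i,a)>0$, and with $v=\psi(X_i,a)$,
\[
\delta<|u_i(a)-b|=\frac{|v^\top(c_N-c_0)+v^\top P_{i-1}\bar\psi_i-b\,v^\top P_{i-1}v|}{1+v^\top P_{i-1}v}\le|v^\top(c_N-c_0)|+4\kappa B .
\]
As $4\kappa B\le\delta/2$, a union bound in \eqref{eq:tail} over the $n|\bbA|$ vectors $\psi(X_i,a)$ proves (ii).

\medskip\noindent
(iii) Let $\ell_i:=\sum_ag(X_i,a)\psi(X_i,a)^\top P_{i-1}\psi(X_i,a)\le1$. Jensen's inequality gives $\bar\psi_i^\top P_{i-1}\bar\psi_i\le\ell_i$. On $\{i\le N\}$ we thus have
\[
\bbE_i[\xi_i^\top P_{i-1}\xi_i]=\bbE_i[w_i^2\psi_i^\top P_{i-1}\psi_i]-\bar\psi_i^\top P_{i-1}\bar\psi_i\ge(B_0-1)\ell_i .
\]
Sum \eqref{eq:recursion} up to $N$, starting from $Q_0(c_0)=0$. Since $\bbE_i[w_i^2]+(B_0-1)\ell_i\le2B$ in every round,
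\[
\bbE[Q_N(c_N)]\ge\sum_{i=1}^n\bbE\big[w_i^2+(B_0-1)\ell_i\big]-2Bn\,\bbP(N<n).
\]
For $v\in\{\psi_j,\bar\psi_j\}$, \eqref{eq:recursion} gives $|v^\top c_N|\le b+2\kappa(1+B)n\le2Bn$. Hence $Q_n(c_N)\ge Q_N(c_N)-8B^2n^3\mathbf 1\{N<n\}$. By (ii), the two losses total at most $4B+16B^2\le20B^2$ in expectation.

It remains to bound $\sum_i\bbE\ell_i$. The context $X_i$ is independent of $P_{i-1}$, and $\bbE[\psi_j\psi_j^\top]\preceq\Psi/B_0$. Operator convexity and monotonicity of the inverse give
\begin{align*}
\sum_{i=1}^n\bbE\ell_i=\sum_{i=1}^n\tr(\Psi\,\bbE P_{i-1})
&\ge\sum_{i=1}^n\tr\Big\{\Psi\Big(P_0^{-1}+\frac{i-1}{B_0}\Psi\Big)^{-1}\Big\}\\
&\ge\int_0^n\tr\Big\{\Psi\Big(P_0^{-1}+\frac{x}{B_0}\Psi\Big)^{-1}\Big\}\dd x
=B_0\log\det\Big(I+\frac{nP_0\Psi}{B_0}\Big).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We use the policy above and apply the van Trees method in the data-dependent direction $c_N$.

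\paragraph{Step 1: the prior.}
For $s>0$, let $q_s(u):=s^{-1}\cos^2(\pi u/(2s))$ on $[-s,s]$. This density is symmetric and has Fisher information $\pi^2/s^2$. Put $\epsilon:=\frac14\log K$ and $s^2:=\epsilon^2/\min\{d,2\log n\}$. Draw independently
\[
t\sim q_{L_0},\qquad\theta\sim q,\qquad\gamma\sim q_s^{\otimes d}.
\]
Write $\vartheta:=(t,\theta)$, and let $\tilde q$ be its density. Given the parameters, outcomes are Gaussian with mean $\vartheta^\top\psi$ and variance $\sigma^2$ on $\bbS$, and are zero elsewhere.

Choose a $C^1$ function $h$ with $h(u)=u$ for $|u|\le\epsilon$, $0\le h'\le1$ and $|h|\le2\epsilon$. Let the context distribution $\Xi_\gamma$ have density proportional to $\exp\{h(\gamma^\top\bar\varphi(x))\}$ with respect to $\Xi_0$. This density lies in $[1/K,K]$, so the instance belongs to $\calN_K(\calF)$. Its value is $\tau=\vartheta^\top\bbE_{\Xi_\gamma}[\bar\psi]$.

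From now on, $\bbE$ also averages over the prior. We may assume that $\bbE(\hat\tau-\tau)^2<\infty$. Let $p$ be the joint density of the parameters and the data, and define
\[
U:=\sigma^2c_N^\top\nabla_\vartheta\log p,\qquad V:=\theta^\top\nabla_\gamma\log p .
\]
Expanding $\bbE\{n(\hat\tau-\tau)-U-V\}^2\ge0$ gives
\begin{equation}
\label{eq:vantrees}
n^2\bbE(\hat\tau-\tau)^2\ge\big\{2n\bbE[(\hat\tau-\tau)U]-\bbE U^2\big\}+\big\{2n\bbE[(\hat\tau-\tau)V]-\bbE V^2\big\}-2\bbE[UV].
\end{equation}
For fixed data, $p$ is Lipschitz and compactly supported in the parameters, while $\hat\tau$, $c_N$ and the policy factors of $p$ do not depend on them. We may therefore integrate by parts in the parameters without boundary terms. Fubini's theorem applies because $\hat\tau-\tau$, $U$ and $V$ are square-integrable.

\paragraph{Step 2: the outcome score.}
Integration by parts and Lemma \ref{lem:design}(i) give
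\[
n\,\bbE[(\hat\tau-\tau)U]=n\sigma^2\,\bbE\big[c_N^\top\bbE_{\Xi_\gamma}[\bar\psi]\big]=n\sigma^2b=\sigma^2\,\bbE\sum_ic_N^\top\bar\psi_i .
\]
Explicitly,
\begin{equation}
\label{eq:U}
U=\sum_i(c_N^\top\psi_i)(Y_i-\vartheta^\top\psi_i)+\sigma^2c_N^\top\nabla\log\tilde q(\vartheta).
\end{equation}
Let $\mathcal D$ consist of $\gamma$ and all contexts and actions. It determines $c_N$. Because the policy ignores the outcomes, $\vartheta$ retains its prior law given $\mathcal D$. Given $(\mathcal D,\vartheta)$, the residuals in the rounds with $\psi_i\ne0$ are independent centered Gaussians. Write $c_N=(c',c'')\in\bbR\times\bbR^d$. Then
\[
\bbE U^2=\sigma^2\,\bbE\sum_i(c_N^\top\psi_i)^2+\sigma^4\,\bbE\Big[\frac{\pi^2(c')^2}{L_0^2}+(c'')^\top\mathsf I(q)c''\Big].
\]
By \eqref{eq:Lambda}, $\sigma^2(c'')^\top\mathsf I(q)c''\le(c_N-c_0)^\top P_0^{-1}(c_N-c_0)$. Since $\bbE(c')^2\le2B^2$ and $2\pi^2\le20$,
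\begin{equation}
\label{eq:Ubound}
2n\bbE[(\hat\tau-\tau)U]-\bbE U^2\ge\sigma^2\,\bbE[Q_n(c_N)]-20B^2\sigma^4/L_0^2 .
\end{equation}

\paragraph{Step 3: the context score.}
Put $f:=\theta^\top\bar\varphi$ and $\tilde f:=h'(\gamma^\top\bar\varphi)f$. Then
\[
V=\sum_i\big\{\tilde f(X_i)-\bbE_{\Xi_\gamma}\tilde f\big\}+\theta^\top\nabla\log q_s^{\otimes d}(\gamma).
\]
Integration by parts gives $\bbE[(\hat\tau-\tau)V]=\bbE\,\mathsf{Cov}_{\Xi_\gamma}(f,\tilde f)$. Also $\bbE V^2\le n\,\bbE\,\Var_{\Xi_\gamma}\tilde f+\pi^2R^2/s^2$. The second bracket in \eqref{eq:vantrees} is thus at least
\[
n\,\bbE\,\Var_{\Xi_\gamma}f-n\,\bbE\,\Var_{\Xi_\gamma}(f-\tilde f)-\pi^2R^2/s^2 .
\]
We have $|f-\tilde f|\le R\,\mathbf 1\{|\gamma^\top\bar\varphi|>\epsilon\}$. For fixed $x$, this event has prior probability at most $2/n$. Indeed, it is empty when $d\le2\log n$, and Hoeffding's inequality applies otherwise. Since $\mathrm d\Xi_\gamma/\mathrm d\Xi_0\le K$,
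\begin{equation}
\label{eq:Vbound}
2n\bbE[(\hat\tau-\tau)V]-\bbE V^2\ge n\,\bbE\,\Var_{\Xi_\gamma}f-2KR^2-\frac{160R^2\min\{d,2\log n\}}{(\log K)^2}.
\end{equation}

\paragraph{Step 4: the cross term.}
The vector $S:=\nabla_\gamma\log p$ is a function of $\gamma$ and the contexts. The sum in \eqref{eq:U} is centered given $(\mathcal D,\vartheta)$, so it is orthogonal to $V=\theta^\top S$. For the other term of \eqref{eq:U}, integrate by parts in $\vartheta$ given $\mathcal D$. This yields $\bbE[UV]=-\sigma^2\bbE[(c'')^\top S]$. By Lemma \ref{lem:design}(i), $c''$ is centered given $\gamma$ and the contexts. Hence $\bbE[UV]=0$.

\paragraph{Step 5: conclusion.}
Each instance in the prior has $nv_*^2=n\Var_{\Xi_\gamma}f+\sigma^2\sum_i\bbE[w_i^2\mid\gamma]$. Insert \eqref{eq:Ubound}, \eqref{eq:Vbound} and Lemma \ref{lem:design}(iii) into \eqref{eq:vantrees}. The prior average of the excess risk is then at least
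\[
B_0(B_0-1)\sigma^2\,\bbE\log\det(I+nP_0\Psi_\gamma/B_0)-\mathsf{err},
\]
where $\Psi_\gamma$ is the matrix $\Psi$ for $\Xi_\gamma$. The lower-right $d\times d$ block of $n\Psi_\gamma/B_0$ dominates $T_\varphi/K$. Deleting the first row and column of $I+nP_0^{1/2}\Psi_\gamma P_0^{1/2}/B_0\succeq I$ cannot increase its determinant. The log-determinant is therefore at least $\log\det(I+\Lambda T_\varphi/K)\ge K^{-1}\log\det(I+\Lambda T_\varphi)$. The supremum over instances dominates the prior average, which proves \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
\label{app:exact}

Let $T:=T_n(\Xi_0)$ have eigenpairs $(t_k,e_k)$ and rank $r$, and write $\sfC,\sfD,\nu$ for the associated quantities. The rank does not depend on $n$, and $r\ge1$ because of the intercept. Every context distribution in $\calN_K(\Flin)$ satisfies $T/K\preceq T_n(\Xi)\preceq KT$. By Lemma \ref{lem:capacity}(iii), uniformly over these distributions,
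\begin{equation}
\label{eq:dichotomy}
\sfC_n(\Xi)=r\log n+O(1)\quad\text{if }r<\infty,\qquad\sfC_n(\Xi)/\log n\to\infty\quad\text{if }r=\infty .
\end{equation}

\paragraph{Upper bound.}
If $r<\infty$, then $\hat T$ almost surely vanishes on the kernel of $T_n(\Xi)$. It thus has rank at most $r$, and $\sfC(\hat T)\le r\log(1+nR^2/\sigma^2)$. If $r=\infty$, apply Lemma \ref{lem:empirical} with $s\to0$ slowly. In both cases, \eqref{eq:dichotomy} gives $\bbE[\sfC(\hat T)]\le(1+o(1))\sfC_n(\Xi)$ uniformly. Now use Theorem \ref{thm:upper} with $\kappa=\min\{1/4,(\log n)^{-1/2}\}$ and $\eta\downarrow0$. This gives $\limsup\calM_n\le\chi B^2$.

\paragraph{A prior for the lower bound.}
Fix $\epsilon\in(0,1/6)$. Let $d$ be the number of indices with $\nu t_k>1$. Put
\[
\varphi:=(\langle e_k,\phi\rangle)_{k\le d},\qquad A:=\diag(\nu-1/t_k)_{k\le d},\qquad S:=(1-3\epsilon)\sigma^2A .
\]
Then $T_\varphi=\diag(t_k)_{k\le d}$, $\tr S=(1-3\epsilon)R^2$ and $\|S\|\le\sigma^2\nu=R^2/\sfD$.

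Let $\varrho(\theta)$ equal $1$ for $\|\theta\|^2\le(1-2\epsilon)R^2$, equal $0$ for $\|\theta\|^2\ge(1-\epsilon)R^2$, and be affine in $\|\theta\|^2$ in between. Let $G$ be a centered Gaussian vector with covariance $S$. Define $q$ as the density of $G$ multiplied by $\varrho^2/Z$, where $Z:=\bbE\varrho^2(G)$. Assumption \ref{as:prior} holds for $\Flin$ with $L_0:=(1-\sqrt{1-\epsilon})R/\|\theta_0\|$.

We have $\Var\|G\|^2=2\tr S^2\le2R^4/\sfD$, so Cantelli's inequality gives $1/Z\le1+2/(\epsilon^2\sfD)$. For $v\in\bbR^d$, we have $2|v^\top\nabla\varrho(\theta)|\le4|v^\top\theta|/(\epsilon R^2)$ and $v^\top Sv\le\|S\|^2v^\top S^{-1}v$. By Minkowski's inequality,
\[
v^\top\mathsf I(q)v=\frac1Z\,\bbE\big\{2v^\top\nabla\varrho(G)-\varrho(G)v^\top S^{-1}G\big\}^2
\le\frac1Z\Big(1+\frac4{\epsilon\sfD}\Big)^2v^\top S^{-1}v\le e^{10/(\epsilon^2\sfD)}\,v^\top S^{-1}v .
\]

\paragraph{Lower bound.}
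Fix $B_0\in(1,B)$ and $K'\in(1,K]$. By the last display, \eqref{eq:Lambda} holds for
\[
\Lambda:=\alpha A,\qquad\alpha:=(1-3\epsilon)\,e^{-10/(\epsilon^2\sfD)}\min\{1,\kappa_n/\nu\}.
\]
The function $y\mapsto\log\det(I+e^yAT_\varphi)$ is convex. By Lemma \ref{lem:capacity}(i), its value at $0$ is $\sfC$ and its derivative there is $\sfD\le\sfC$. Hence
\[
\log\det(I+\Lambda T_\varphi)\ge\sfC+\sfD\log\alpha\ge\{1+\log(1-3\epsilon)\}\sfC-\frac{10}{\epsilon^2}-\sfD\log_+\frac{R^2}{\sigma^2\kappa_n\sfD}.
\]
The last subtracted term is at most $R^2/(\sigma^2\kappa_n)=O(\log n)$, and $\mathsf{err}=O(\log n)$. If $r<\infty$, then $\sfD\le d\le r$, so these two quantities are $O(\log\log n)$ and $O(1)$. By \eqref{eq:dichotomy}, both are $o(\sfC)$ in every case.

Apply Theorem \ref{thm:lower} with $K'$ in place of $K$. Its right-hand side is positive for large $n$. On $\calN_{K'}(\Flin)\subseteq\calN_K(\Flin)$, Lemma \ref{lem:capacity}(ii) gives $\sfC_n(\Xi)\le K'\sfC$. It follows that
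\[
\liminf_{n\to\infty}\ \sup_{\Pi\in\mathfrak P_B}\ \inf_{\hat\tau}\ \sup_{\calI\in\calN_K(\Flin)}\frac{\Ex(\hat\tau;\calI,\Pi)}{\sigma^2\sfC_n(\Xi)}\ge\frac{B_0(B_0-1)\{1+\log(1-3\epsilon)\}}{(K')^2}.
\]
Let $\epsilon\downarrow0$, $K'\downarrow1$ and $B_0\uparrow B$. Since $\sup_\Pi\inf_{\hat\tau}\le\inf_{\hat\tau}\sup_\Pi$, both bounds hold for both orders. \qed

\subsection{Proof of Corollary \ref{cor:holder}}

The H\"older ball has sup-norm entropy $O(\epsilon^{-m/s})$ by the Kolmogorov--Tikhomirov theorem. Theorem \ref{thm:entropy} with $\epsilon=n^{-s/(2s+m)}$ gives the upper bound.

For the lower bound, let $k:=\lceil n^{1/(2s+m)}\rceil$ and split $[0,1]^m$ into $d:=k^m$ congruent cubes. Let the coordinates of $\varphi$ be rescaled copies of a fixed non-zero smooth bump with values in $[0,1]$, one supported inside each cube. For a small constant $c>0$ and $u:=ck^{-s}$, the function $\theta^\top\varphi$ has H\"older norm at most $1/2$ whenever $\|\theta\|_\infty\le u$. Assumption \ref{as:prior} therefore holds with $q=q_u^{\otimes d}$, $L_0=1/2$ and $R^2=du^2$.

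Take $B_0:=(1+B)/2$ and $\Lambda:=u^2I/(\pi^2\sigma^2)$, which satisfies \eqref{eq:Lambda} for large $n$. The matrix $\Lambda T_\varphi$ is a multiple of the identity, of order $nu^2/d\asymp1$. So the log-determinant in \eqref{eq:lower} is of order $d$, while $\mathsf{err}=O(1+du^2\log n)=o(d)$. Since $d\asymp n^{m/(2s+m)}$, the claim follows. \qed

\end{document}
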